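# A Cobham theorem for recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks are Turing universal for many different output functions. We show that a real-valued function of words which is computed exactly and in real time both by a tanh network and by a linear-bounded, ReLU, arctangent or sine network is computed by a finite automaton, whatever the sizes and the real weights. Within four families of output functions, we determine exactly which pairs have this property, provided that one member is bounded, analytic and not semialgebraic. The conclusion also holds when a tanh network is compared with a tanh network of another depth, or with a stack of linear recurrences joined by elementary nonlinearities.

## 1. Introduction

Siegelmann and Sontag [17] proved that finite recurrent networks can simulate Turing machines when their units use the linear-bounded sigmoid $\sigma(u)=\min(1,\max(0,u))$. Koiran [12] extended this to every output function which saturates like $\sigma$ and has a smooth non-constant piece. Kilian and Siegelmann [10] extended it to the hyperbolic tangent. Neither extension reproduces the values of a $\sigma$-network. Koiran, for example, approximates the stack operations, and removes the errors by refreshing the memory. With enough units and suitable real weights, what could a network of one kind compute *exactly* as a network of another kind does?

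We answer this question for networks that read words over a finite alphabet and spend a fixed number of steps on each letter. The answer has the form of Cobham's theorem [4], by which a set of integers recognizable in two bases $k$ and $l$ is ultimately periodic unless $k^a=l^b$ for some $a,b\geq1$. Here output functions play the role of bases. For the pairs in Theorem 1, a function computed with both is finite-state unless the two output functions satisfy a linear functional identity. In particular, any two of $\sigma$, tanh, arctan and sine have only the finite automata in common.

The proof applies to more general systems. A function computed by a tanh network which is not finite-state cannot be computed by a tanh network with fewer layers per letter, nor by one with more. It cannot be computed by a stack of linear recurrences either, whatever elementary nonlinearities are placed between them. For bounded continuous systems there is a version in which the outputs only have to agree in the limit. We also show that every tanh network predicts some two-state hidden Markov sources with a positive excess loss per letter.

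These results concern real outputs. They do not rule out approximation within a fixed positive error, and they do not separate the languages obtained by thresholding the output.

The closest earlier results are identifiability theorems, due to Albertini and Sontag [1] for recurrent networks, and to Fefferman [7] and Vlačić and Bölcskei [18] for feedforward networks. They compare networks with the same output function on a continuum of inputs. Peng et al. [16] studied which recurrent networks compute the same functions as weighted automata, and Merrill et al. [15] treated this question in the limit of infinite weights. Merrill et al. [14] separate nonlinear from linear recurrences for Boolean outputs, under assumptions from complexity theory. No unproved assumption is used here.

The main difficulty is that words form a countable set, so there is no input variable in which to differentiate or to continue analytically. We therefore build a "generic state" out of infinitely many reachable states. A theorem of Ax [2] lets us differentiate at this state with the modified rule $(e^u)'=\zeta e^uu'$, where $\zeta$ is an indeterminate. After $t$ letters, the derivative of the output of a tanh network is divisible by $\zeta^t$, while that of a $\sigma$-network has bounded degree in $\zeta$. If the outputs agree, both derivatives must vanish for large $t$, and finiteness follows.

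Section 2 contains the statements. Generic states are studied in Section 3, and the automata are constructed in Section 4.

## 2. Independent networks

Let $\Sigma$ be a finite non-empty alphabet. A *system* $A$ consists of an initial state $x_0\in\mathbb R^n$, a map $F_a:\mathbb R^n\to\mathbb R^n$ for each $a\in\Sigma$, and an output map $h_A:\mathbb R^n\to\mathbb R^k$. We write $x\cdot w$ for the state reached from $x$ by reading the word $w$. The *behaviour* of $x$ is the function $w\mapsto h_A(x\cdot w)$. The function $f_A$ computed by $A$ is the behaviour of $x_0$. A function on $\Sigma^*$ is *finite-state* if it is computed by a deterministic finite automaton with an output vector attached to each state.

A *$\phi$-network* is a system with an affine output map and with
$$F_a(x)=\phi(W_ax+b_a),$$
where $\phi:\mathbb R\to\mathbb R$ is applied to each coordinate. The weights are arbitrary real numbers. In a *$d$-layer* $\phi$-network, each $F_a$ is a composition of $d$ such maps, of any widths. This includes a network which runs for $d$ steps on each letter. Networks have one layer unless stated otherwise.

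A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with real coefficients. It need not be continuous. We consider four families of output functions:

- (a) semialgebraic functions, such as $\sigma$, the ReLU $\max(0,u)$, polynomials and $u/(1+|u|)$;
- (b) semialgebraic functions of $e^u$, such as tanh, the logistic function and $1/\cosh$;
- (c) the arctangent;
- (d) sine and cosine.

**Definition 1.** Two functions $\phi$ and $\psi$ are *dependent* if some non-constant analytic function $G$ on an open interval has two finite expansions
$$G(s)=c_0+\sum_l c_l\,\phi(a_ls+b_l)=c'_0+\sum_l c'_l\,\psi(a'_ls+b'_l)\tag{1}$$
with real coefficients.

This is a two-function version of the affine symmetries of [18].

**Theorem 1.** *Let $\phi$ and $\psi$ belong to the families (a)–(d), and let $\phi$ be bounded, analytic and not semialgebraic. Some function which is not finite-state is computed both by a $\phi$-network and by a $\psi$-network if and only if $\phi$ and $\psi$ are dependent. This never happens when they belong to different families.*

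Both cases occur within family (b). If $g$ is the logistic function, then $g(s)^2-g(-s)^2=\tanh(s/2)$, so tanh and $g^2$ are dependent. On the other hand, tanh and $1/\cosh$ are not. Indeed, write a non-constant tanh expansion with $a_l>0$, $c_l\neq0$ and distinct pairs $(a_l,b_l)$. A term with maximal $a_l$ has a pole at $(i\pi/2-b_l)/a_l$ which no other term has, and the residue is real. The residues of an expansion in $1/\cosh$ are purely imaginary.

Finite automata cannot be excluded, since every finite-state function is computed by a $\phi$-network when $\phi$ is continuous and not a polynomial. This is a standard interpolation argument. Code the states $q$ and the letters $a$ by distinct reals, and add one extra point $*\in\mathbb R^2$ to the set of pairs $(q,a)$. The functions $\phi(\mu q+\nu a+\theta)$ span all functions on this finite set [13]. Let $\Theta$ be the vector formed by a basis among them. There are linear maps $c$ and $h$ which send $\Theta(q,a)$ to the next state and its output, and $\Theta(*)$ to the initial state and its output. Take $x_0=\Theta(*)$ and $F_a(x)=\Theta(c(x),a)$.

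We now turn to more general systems. A *circuit* is a finite acyclic network built from the gates below. Two integers $\alpha,\beta$ assign a *cost* to each gate.

| Gate | Cost |
|---|---|
| any semialgebraic function $\mathbb R^r\to\mathbb R$, $r\geq0$ | $0$ |
| exp | $\alpha$ |
| log, extended by $0$ on $(-\infty,0]$ | $-\alpha$ |
| sine on a bounded interval, extended by $0$ | $\beta$ |
| arctan | $-\beta$ |

A system $A$ is *elementary* if its maps are given by circuits. For each word $w$ there is then an unrolled circuit computing $x\mapsto h_A(x\cdot w)$. Let $m_A(w)$ and $M_A(w)$ be the least and the greatest total cost of a path from an input to an output of this circuit. If there is no such path, they are $+\infty$ and $-\infty$.

**Definition 2.** Two elementary systems $A$ and $B$ are *independent* if one of the following conditions holds:

- (S) for some $\alpha$ and $\beta$, $m_A(w)-M_B(w)\to+\infty$ as $|w|\to\infty$;
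- (E) they are one-layer networks whose output functions are in family (b) and are not dependent.

Independence is symmetric, since the signs of $\alpha$ and $\beta$ can be reversed. A system is *polynomial* if all its maps are polynomial. It is *analytic* if some compact box $X$ contains $x_0$ and is mapped into itself by every $F_a$, and all the maps are analytic on a neighbourhood of $X$. Networks with a bounded analytic output function are analytic.

**Theorem 2.** *If two independent systems compute the same function, and one of them is analytic or polynomial, then this function is finite-state.*

A *cascade* is a system whose state is divided into blocks $y^1,\ldots,y^r$, updated as follows. For each letter, the new value of $y^l$ is a semialgebraic function of its old value and of the outputs of an arbitrary circuit applied to $y^1,\ldots,y^{l-1}$. The output map is also an arbitrary circuit. Weighted automata are cascades with one block. Stacks of gated linear recurrences with elementary nonlinearities, such as the selective state-space model of [9], are cascades too.

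**Corollary 1.** *A function computed by a $d$-layer tanh network is finite-state if it is also computed by one of the following:*

1. *a $d'$-layer tanh network with $d'\neq d$;*
2. *a network with any number of layers, whose units use any mixture of semialgebraic functions, arctan and $\log(1+e^u)$;*
3. *a cascade.*

**Proof.** Take $\alpha=1$ and $\beta=0$. Every path in the $d$-layer tanh network has cost $d|w|$. Paths in the other system have cost $d'|w|$ in case 1 and cost $0$ in case 2. In a cascade, a path changes blocks at most $r-1$ times and pays nothing while it stays in a block, so its cost is bounded. The systems are therefore independent. □

Theorem 2 also applies to some members of Koiran's class, such as the clipped function $\phi_0(u)=\tanh(\sigma(u))/\tanh(1)$. The stack code of [17] is updated by the affine maps $q\mapsto(q+2a+1)/4$, for $a\in\{0,1\}$, and takes infinitely many values. Hence no $\phi_0$-network with a fixed number of layers can output it.

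The last two results weaken the requirement of exact agreement.

**Theorem 3.** *Let $A$ and $B$ be independent, with $A$ analytic. Suppose that the initial state of $B$ lies in a compact invariant set on which the maps of $B$ are continuous. If $f_A(w)-f_B(w)\to0$ as $|w|\to\infty$, then $f_A(w)-g(w)\to0$ for some finite-state function $g$.*

A *hidden Markov source* is given by non-negative square matrices $T_a$ whose sum is stochastic, and a stationary probability row vector $\pi$ for this sum. Every probability vector $y$ defines a law $P_y(a_1\cdots a_t)=yT_{a_1}\cdots T_{a_t}\mathbf 1$. The law of the source is $P=P_\pi$.

A *tanh predictor* is a tanh network, with any number of layers, whose output $z\in\mathbb R^\Sigma$ is turned into probabilities $e^{z_a}/\sum_b e^{z_b}$ for the next letter. If $R$ is the resulting law, its *excess loss* is
$$\liminf_{N\to\infty}\frac1N\sum_{|w|=N}P(w)\log\frac{P(w)}{R(w)}.$$

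**Theorem 4.** *If a tanh predictor has excess loss zero on a hidden Markov source, then $P$ is a mixture of a finite set of laws $P_y$. These laws give positive probability to every word, and the set is closed under conditioning on the first letter and deleting it.*

The source is then generated by a finite automaton whose next state is determined by the letter it emits.

## 3. Generic states

Let $A$ and $B$ have states in $\mathbb R^n$ and $\mathbb R^{n'}$. A pair of states $(x,y)$ is *matching* if $x$ and $y$ have the same behaviour. Fix a non-principal ultrafilter on $\mathbb N$. A property holds for *almost all* $j$ if it holds on a set of this ultrafilter. Such sets are infinite and are closed under finite intersections. This section proves the following statement, which does not require analyticity.

**Proposition 1.** *Let $A$ and $B$ be independent, and let $p_j=(x_j,y_j)$, $j\geq1$, be matching pairs. There is an $N$ such that, for each word $w$ with $|w|\geq N$, the output $h_A(x_j\cdot w)$ has the same value for almost all $j$.*

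### 3.1. The field of a sequence

"Definable" means definable with real parameters in the real field with exponentiation and restricted analytic functions. All our gates are definable, and this structure is o-minimal [6]. We use the following standard consequences [5]:

- A definable set is a finite union of connected cells. A cell of dimension $r$ is mapped bijectively onto an open subset of $\mathbb R^r$ by a coordinate projection.
- A definable subset of $\mathbb R^r$ differs from its interior by a set of dimension less than $r$.
- A definable function on $\mathbb R^r$ is $C^1$ outside a closed definable set of dimension less than $r$.

Let $K$ be the set of sequences $(g(p_j))_j$, where $g$ is a definable real function. Two sequences are identified if they agree for almost all $j$, and we denote the class by $[g]$. Then $K$ is an ordered field which contains $\mathbb R$ as the constant sequences. Definable functions act on $K$ term by term. In particular $e^u$ is defined for all $u\in K$. So are $\sin u$ and $\cos u$ when $u$ is *bounded*, that is, when $|u|$ is less than some real number.

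The sequence $(p_j)$ itself gives a point $(x,y)\in K^{n+n'}$, the generic state. Proposition 1 says that the coordinates of $h_A(x\cdot w)$ lie in $\mathbb R$ when $w$ is long enough.

**Lemma 1.** *For each $z\in K\setminus\mathbb R$ there is a derivation $\partial$ of $K$, zero on $\mathbb R$, such that $\partial z\neq0$. It obeys the usual chain rule for exp, and for sine and cosine at bounded arguments.*

**Proof.** Among the definable sets which contain almost all $p_j$, choose one of least dimension $r$. It can be taken to be a cell, and $r\geq1$ since $K\neq\mathbb R$. Projecting this cell to $\mathbb R^r$ does not change $K$. We may therefore assume that $p_j\in\mathbb R^r$, and that almost all $p_j$ avoid any given definable set of smaller dimension.

Put $\partial_l[g]=[\partial g/\partial s_l]$, where $s_1,\ldots,s_r$ are the coordinates. This is well defined: $g$ is $C^1$ near almost all $p_j$, and if $[g]=0$, then almost all $p_j$ are interior to the zero set of $g$. The $\partial_l$ are derivations and obey the chain rule.

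Suppose that $\partial_l[g]=0$ for every $l$. Almost all $p_j$ then lie in a definable open set on which the gradient of $g$ vanishes. This set has finitely many components, so $g$ takes finitely many values on it, and $[g]\in\mathbb R$. Hence some $\partial_l z$ is non-zero. □

### 3.2. Deforming the exponential

Let $L=K(i)$, and let $\Gamma$ be the set of all $u+iv$ with $u,v\in K$ and $v$ bounded. This is a $\mathbb Q$-vector space, and $e^{u+iv}=e^u(\cos v+i\sin v)$ defines a homomorphism from $\Gamma$ to $L^*$. From now on, all derivations vanish on $\mathbb C$. Those of Lemma 1 extend to $L$ and satisfy $\partial e^u=e^u\partial u$ on $\Gamma$. Only the elements of $\mathbb C$ are annihilated by all of them.

We use Ax's theorem in the following form [2, Theorem 3]. Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $C$. Let $u_1,\ldots,u_m$ be linearly independent over $\mathbb Q$ modulo $C$, and let $z_1,\ldots,z_m\neq0$ satisfy $\delta z_l=z_l\,\delta u_l$ for all $\delta\in\Delta$. Then
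$$\operatorname{trdeg}_C C(u_1,\ldots,u_m,z_1,\ldots,z_m)\ \geq\ m+\operatorname{rank}(\delta u_l)_{\delta,l}.$$

The next lemma is a known reformulation (see [2, 11]). We include its derivation.

**Lemma 2.** *Let $u_1,\ldots,u_m\in\Gamma$ be linearly independent over $\mathbb Q$ modulo $\mathbb C$. The field $L_0=\mathbb C(u_1,\ldots,u_m,e^{u_1},\ldots,e^{u_m})$ has transcendence degree at least $m$ over $\mathbb C$. There are derivations $\delta_1,\ldots,\delta_m$ of $L$ such that*
$$e^{-u_\nu}\delta_le^{u_\nu}-\delta_lu_\nu=\begin{cases}1&\text{if }l=\nu,\\0&\text{otherwise.}\end{cases}$$

**Proof.** Let $q$ be the transcendence degree. The derivations of $L_0$ form a space of dimension $q$ over $L_0$. Let $\Delta$ be the kernel of the linear map
$$\omega:\delta\mapsto(e^{-u_\nu}\delta e^{u_\nu}-\delta u_\nu)_{\nu\leq m}.$$
By extension of scalars, every derivation from $L_0$ to $L$ annihilated by $\omega$ is an $L$-linear combination of elements of $\Delta$. This applies to the restrictions of the derivations of Lemma 1. The field of constants of $\Delta$ is therefore $\mathbb C$.

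An element of $\Delta$ is determined by its values on the $u_\nu$, so the rank in Ax's theorem is $\dim\Delta$. Thus $q\geq m+\dim\Delta$, and $\omega$ is onto $L_0^m$. Take preimages of the unit vectors and extend them to $L$, as is always possible in characteristic zero. □

We now introduce the indeterminate $\zeta$.

**Lemma 3.** *Let $\alpha,\beta\in\mathbb Z$ and $z\in K\setminus\mathbb R$. Let $S,S'\subset K$ be finite, with the elements of $S'$ bounded. There is a derivation $D:L\to L(\zeta)$ such that $Dz\neq0$ and*
$$De^u=\zeta^\alpha e^uDu\quad(u\in S),\qquad De^{iv}=i\zeta^\beta e^{iv}Dv\quad(v\in S').\tag{2}$$

**Proof.** In each of $S$ and $S'$, choose a maximal subset which is linearly independent over $\mathbb Q$ modulo $\mathbb R$. Multiply the second subset by $i$. Together they form a list $u_1,\ldots,u_m$ which is independent modulo $\mathbb C$. Put $\gamma_\nu=\alpha$ for the elements coming from $S$, and $\gamma_\nu=\beta$ for the others.

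Take $\partial$ from Lemma 1 and the $\delta_l$ from Lemma 2. We look for
$$D=\partial+\sum_l c_l\delta_l,\qquad c_l\in L(\zeta).$$
Since $e^{-u_\nu}De^{u_\nu}-Du_\nu=c_\nu$, the required rule holds at every $u_\nu$ if and only if
$$c_\nu=(\zeta^{\gamma_\nu}-1)\Big(\partial u_\nu+\sum_lc_l\,\delta_lu_\nu\Big)\qquad(1\leq\nu\leq m).$$
At $\zeta=1$ this linear system has the identity matrix and a zero right-hand side. By Cramer's rule it has a solution in $L(\zeta)$ which is defined and equal to $0$ at $\zeta=1$. The value of $Dz$ at $\zeta=1$ is then $\partial z\neq0$.

Finally, the map $u\mapsto e^{-u}De^u$ is additive on $\Gamma$, hence $\mathbb Q$-linear, and it vanishes on $\mathbb C$. The rule therefore extends from the $u_\nu$ to all of $S$ and $iS'$. □

### 3.3. Counting along paths

Evaluate the unrolled circuits of $A$ and $B$ at the generic state. Every gate then has a value in $K$.

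**Lemma 4.** *Fix $\alpha$ and $\beta$. There is an integer $\rho$ with the following property. Let $z\in K$ be written in two ways as a real affine combination of values of gates or inputs of the unrolled circuits. Suppose that all paths from the inputs to the nodes in the first expression have cost at least $m$, and all paths to the nodes in the second have cost at most $M$. If $m-M>\rho$, then $z\in\mathbb R$.*

**Proof.** Consider the circuits of both systems for the words of length at most $t$. Let $S$ consist of the arguments of their exp gates and the values of their log gates. Let $S'$ consist of the values of their arctan gates and those arguments of their sine gates which lie in the prescribed intervals. Call a derivation $D:L\to L(\zeta)$ *$t$-admissible* if it satisfies (2) for these sets.

Take a gate in these circuits, with cost $\gamma$, arguments $v_1,\ldots,v_r$ and value $v$. We claim that there are $c_l\in K$ such that every $t$-admissible $D$ satisfies
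$$Dv=\zeta^\gamma\sum_lc_l\,Dv_l.\tag{3}$$
For exp, log, sine and arctan this follows from (2), with the coefficients $v$, $1/v_1$, $\cos v_1$ and $1/(1+v_1^2)$. For log and arctan one differentiates $v_1=e^v$ and $v_1=\tan v$. Where a gate has been extended by $0$, take $c_1=0$.

For a semialgebraic gate, $v$ is algebraic over $\mathbb R(v_1,\ldots,v_r)$. Otherwise each polynomial in the description of the graph, after substitution of $v_1,\ldots,v_r$, would be either identically zero or non-zero at $v$. Its sign would be constant near $v$ in $K$, and the gate would have more than one value. The minimal polynomial of $v$ now gives a real polynomial $H$ which vanishes at $(v_1,\ldots,v_r,v)$ and whose last partial derivative does not. Applying $D$ to this relation yields (3) with $\gamma=0$.

By induction on the circuit, the value $v$ of any node satisfies
$$Dv=\lambda_v(Dx,Dy),\tag{4}$$
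where $\lambda_v$ is a linear form which depends on the node but not on $D$. Its coefficients lie in $K[\zeta,\zeta^{-1}]$, and every exponent of $\zeta$ occurring in them is the cost of a path to that node.

The $t$-admissible derivations form a vector space over $L(\zeta)$. Hence the vectors $(Dx,Dy)$ form a subspace $E_t$ of $L(\zeta)^{n+n'}$. These subspaces decrease with $t$, so they equal a fixed subspace $E$ for all large $t$. Clear denominators in a basis of $E$, and let $\rho\geq0$ bound the degrees of the resulting polynomial entries.

Now let $z$ be as in the statement. Choose $t$ so large that $E_t=E$ and that all nodes in the two expressions occur. By (4), the expressions give two linear forms $\lambda,\lambda'$ with
$$Dz=\lambda(Dx,Dy)=\lambda'(Dx,Dy)$$
for every $t$-admissible $D$. On a basis vector of $E$, the value of $\lambda$ is a Laurent polynomial whose exponents are at least $m$. The value of $\lambda'$ has exponents at most $M+\rho<m$. The two values are equal, so both are zero. Thus $Dz=0$ for every $t$-admissible $D$, and Lemma 3 shows that $z\in\mathbb R$. □

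Proposition 1 follows under condition (S). Since the pairs $p_j$ are matching, $h_A(x\cdot w)=h_B(y\cdot w)$. Lemma 4 applies to each coordinate as soon as $m_A(w)-M_B(w)>\rho$.

### 3.4. Two functions of the exponential

We now prove Proposition 1 under condition (E). Each unit consists of an affine gate, whose value we call the *net input*, followed by an exp gate and a semialgebraic gate. The two networks have the same costs, so a further argument is needed. We show that after a long word the exponentials satisfy no accidental algebraic relation.

For a finite-dimensional $\mathbb Q$-subspace $V$ of $K/\mathbb R$, let $\tau(V)$ be the transcendence degree over $\mathbb R$ of the exponentials of representatives of a basis. This does not depend on the choices. Put
$$\varepsilon(V)=\dim V-\tau(V)\geq0.$$
Adding one vector increases $\tau$ by at most one, so $\varepsilon$ is non-decreasing. Since $\tau$ is subadditive,
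$$\varepsilon(V+V')\geq\varepsilon(V)+\varepsilon(V')\qquad\text{if }V\cap V'=0.\tag{5}$$

Let $V_w$ be spanned by the net inputs of both networks at the last letter of $w$. Let $U_t$ be the sum of the $V_w$ with $1\leq|w|\leq t$. Each net input is algebraic over the field generated over $\mathbb R$ by $x$, $y$ and the exponentials of earlier net inputs. Lemma 2 therefore gives
$$\dim U_t\leq n+n'+\tau(U_t).$$
Thus $\varepsilon(U_t)$ is bounded, and it reaches its maximum at some $t=t_1$.

Take $\alpha=1$ and $\beta=0$ in Lemma 4. Paths to the generators of $V_w$ have cost $|w|-1$, and paths to those of $U_{t_1}$ have cost at most $t_1-1$. Hence $V_w\cap U_{t_1}=0$ when $|w|>t_1+\rho$. By (5) and the choice of $t_1$, such words satisfy $\varepsilon(V_w)=0$.

Fix such a word, and suppose that a coordinate $z$ of $h_A(x\cdot w)=h_B(y\cdot w)$ is not in $\mathbb R$. Let $u=(u_1,\ldots,u_r)$ represent a basis of $V_w$. After dividing $u$ by an integer, we can write the last net inputs as $\ell_l(u)$ and $\ell'_l(u)$, where $\ell_l$ and $\ell'_l$ are real affine forms with integer linear parts. Then $z=G_A(u)=G_B(u)$, with
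$$G_A(s)=c_0+\sum_lc_l\,\phi(\ell_l(s)),\qquad G_B(s)=c'_0+\sum_lc'_l\,\psi(\ell'_l(s)).$$
Both are semialgebraic functions of $(e^{s_1},\ldots,e^{s_r})$. Partition $(0,\infty)^r$ into finitely many semialgebraic cells, on each of which these two functions are analytic and are either everywhere equal or nowhere equal.

One cell contains almost all terms of the sequence $(e^{u_1},\ldots,e^{u_r})$. Its coordinates are algebraically independent because $\varepsilon(V_w)=0$, so this cell is open. The two functions are equal on it, and they are not constant there since $z\notin\mathbb R$. Restricting $G_A$ and $G_B$ to a suitable line segment in the variables $s$ gives an identity (1). This contradicts (E) and completes the proof of Proposition 1. □

## 4. The automata

### 4.1. Exact agreement

The following observability argument is standard.

**Lemma 5.** *Let $A$ be polynomial, or analytic with box $X$. There is an integer $H$ such that two states (of $X$, in the analytic case) have the same behaviour whenever their outputs agree on all words of length at most $H$.*

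**Proof.** Consider the coordinates of the maps $(x,x')\mapsto h_A(x\cdot w)-h_A(x'\cdot w)$. They belong to a polynomial ring, or to the ring of germs of real analytic functions along the compact box $X\times X$. The first ring is Noetherian by Hilbert's theorem, and the second by Frisch's theorem [8]. Finitely many of these functions therefore generate the same ideal as all of them. □

Words act on pairs of states by $(x,y)\cdot w=(x\cdot w,y\cdot w)$.

**Proposition 2.** *Let $A$ and $B$ be independent, with $A$ analytic or polynomial. Let $\Lambda$ be a set of matching pairs, whose first components lie in $X$ in the analytic case. If all but finitely many points of $\Lambda$ belong to $\bigcup_a\Lambda\cdot a$, then only finitely many behaviours occur in $\Lambda$.*

**Proof.** Suppose not. Call a word $w$ *rich* if infinitely many behaviours occur in $\Lambda\cdot w$. For each $t$, the sets $\Lambda\cdot w$ with $|w|=t$ cover all but finitely many points of $\Lambda$. Hence there are rich words of every length.

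The behaviour of $p$ determines that of $p\cdot a$, so prefixes of rich words are rich. By König's lemma there is an infinite word all of whose prefixes $v_1,v_2,\ldots$ are rich, where $|v_j|=j$.

Choose $p_j=(x_j,y_j)\in\Lambda$ inductively, so that the behaviour of $p_j\cdot v_j$ differs from that of $p_l\cdot v_j$ for every $l<j$. For each fixed $t$, the pairs $p_j\cdot v_t$ with $j\geq t$ then have distinct behaviours. By Lemma 5 the finite vectors
$$\big(h_A(x_j\cdot v_tw)\big)_{|w|\leq H}\qquad(j\geq t)$$
are pairwise distinct. For large $t$, Proposition 1 says that almost all of them are equal. This is a contradiction. □

**Proof of Theorem 2.** We may assume that $A$ is the analytic or polynomial system. Let $\Lambda$ be the set of pairs reachable from the initial pair. They are matching, and all except possibly the initial pair have a predecessor in $\Lambda$. By Proposition 2 they have finitely many behaviours. These behaviours are the states of a deterministic automaton which computes $f_A$. □

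**Proof of Theorem 1.** Networks in the four families are elementary. In family (d), we choose the intervals of the sine gates large enough to contain all net inputs on a neighbourhood of an invariant box. Paths have cost $0$, $\alpha|w|$, $-\beta|w|$ and $\beta|w|$ in the families (a), (b), (c) and (d) respectively. These rates are distinct for $\alpha=2$ and $\beta=1$, so networks from different families are independent.

If $\phi$ and $\psi$ are in the same family and are not dependent, this family must be (b), and (E) holds. In both situations the $\phi$-network is analytic, so Theorem 2 applies.

Conversely, suppose that (1) holds. Choose $s_*$ with $G'(s_*)\neq0$. Replacing $G$ by an affine function of $G$, we may assume that $G(s_*)=s_*$ and $G'(s_*)=1/2$. For $s_0\neq s_*$ close to $s_*$, the iterates $s_{t+1}=G(s_t)$ are pairwise distinct. The vectors $(\phi(a_ls_t+b_l))_l$ are the successive states of a $\phi$-network with output $s_{t+1}$, and the same construction works for $\psi$. Both networks compute $w\mapsto s_{|w|+1}$, which takes infinitely many values. □

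### 4.2. Agreement in the limit

**Proof of Theorem 3.** Let $p_0$ be the initial pair, and let $\Lambda$ be the set of limits of sequences $p_0\cdot w_j$ with $|w_j|\to\infty$. This set is compact, and the distance from $p_0\cdot w$ to $\Lambda$ tends to $0$ as $|w|\to\infty$. By continuity, $\Lambda$ is invariant and consists of matching pairs. Each of its points has a predecessor in $\Lambda$: pass to a subsequence along which the last letter of $w_j$ is fixed and the preceding pairs converge.

By Proposition 2, $\Lambda$ splits according to behaviour into finitely many disjoint sets $\Lambda_1,\ldots,\Lambda_r$. They are compact, since the outputs are continuous. Each letter $a$ maps $\Lambda_l$ into a single set $\Lambda_{l\cdot a}$.

For long words $w$, let $q(w)$ be the index of the set nearest to $p_0\cdot w$. The sets are at positive distance from one another and the transition maps are uniformly continuous. Hence $q(wa)=q(w)\cdot a$ for all sufficiently long $w$. For these words let $g(w)$ be the output on $\Lambda_{q(w)}$, and put $g(w)=0$ for the finitely many others. Then $g$ is finite-state, and $f_A(w)-g(w)\to0$. □

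### 4.3. Hidden Markov sources

**Proof of Theorem 4.** Let $A$ be the predictor, with its vector of probabilities as output. It is analytic, with some box $X$. Let $B$ be the optimal predictor, with initial state $\pi$ and
$$y\cdot a=\frac{yT_a}{yT_a\mathbf 1},\qquad h_B(y)=(yT_a\mathbf 1)_{a\in\Sigma}.$$
We put $y\cdot a=y$ when the denominator vanishes. The system $B$ is semialgebraic, so $A$ and $B$ are independent.

Feed both systems with the source. Their states $(x_t,y_t)$ form a Markov chain on the product of $X$ and the probability simplex; its second component is Blackwell's chain [3]. The transition operator sends a function $g$ to
$$(x,y)\mapsto\sum_a(yT_a\mathbf 1)\,g(x\cdot a,y\cdot a).$$
It preserves continuity, because the factor $yT_a\mathbf 1$ vanishes wherever the update may be discontinuous.

Let $\mu_N$ be the average of the laws of $(x_t,y_t)$ for $0\leq t<N$. By the chain rule for relative entropy and Pinsker's inequality,
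$$\int\|h_A(x)-h_B(y)\|_1^2\,d\mu_N\leq\frac2N\sum_{|w|=N}P(w)\log\frac{P(w)}{R(w)}.$$
Take a weak limit $\mu$ along a subsequence on which the right-hand side tends to $0$. Then $\mu$ is stationary, and $h_A(x)=h_B(y)$ on its support $\Lambda$.

The coordinates of $h_A$ are positive. On $\Lambda$, every letter therefore has positive probability and a continuous update. Stationarity now gives $\Lambda=\bigcup_a\Lambda\cdot a$, and so the pairs of $\Lambda$ are matching.

By Proposition 2, only finitely many laws $P_y$ occur with $(x,y)\in\Lambda$. They are positive on all words, and conditioning $P_y$ on the letter $a$ gives $P_{y\cdot a}$. Finally, $y_t$ has mean $\pi$ for every $t$, so $P=\int P_y\,d\mu$. □

As an example, let a hidden bit flip with a probability in $(0,1/2)$ at each step, and let it be reported wrongly with a probability in $(0,1/2)$. Here $P_y$ determines $y$, and $T_0,T_1$ are positive and invertible. Each update is injective, and its iterates converge to the Perron vector of $T_a$. A finite non-empty invariant set must therefore consist of this vector alone. The two Perron vectors are mirror images and are not uniform, so they differ. Every tanh predictor thus has positive excess loss on this source.

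## 5. Final remarks

The assumption that one system is analytic or polynomial cannot be dropped from Theorem 2. The counter of [12, Section 3], built with the clipped function $\phi_0$, recognizes the words $a^nb^n$ with outputs exactly $0$ or $1$ and a fixed number of steps per letter. A $\sigma$-network does the same.

Some pairs of output functions are not covered. The function $u/(1+e^{-u})$ has paths of two different costs, and the error function would require an analogue of Lemma 2. We do not know whether Theorem 1 extends to them.

The corresponding problem for Boolean outputs is not settled here. Can a tanh network simulate every multitape Turing machine in real time, if its answers are read by a threshold with a fixed margin?
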